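\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\range}{range}

\title{The Noisy Power Method in Reverse:\\
A Short Convergence Proof with an Application}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hardt and Price (NIPS 2014) on the
convergence of the power method under adversarial noise. Earlier analyses follow
a subspace forward in time. We follow a single vector, orthogonal to the output,
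backward in time. The theorem then reduces to one linear inequality between the
lengths of the two spectral components of that vector. The proof uses no min-max
formula for principal angles, no matrix inverse and no estimate on the angles of
the intermediate iterates. It covers every block size and keeps the original
constants in the noise conditions.

\textbf{Gap-free approximation.} The same backward sequence shows that noise of
size $\eps$ permits low-rank approximation with spectral error
$\sigma_{k+1}+O(\eps)$ in the absence of an eigengap, as Hardt and Price
conjectured.
\end{abstract}

\section{Introduction}

The power method finds the dominant singular vectors of a matrix from
matrix-vector products alone. In many applications these products are inexact:
they are estimated from samples, or computed from incomplete data, or perturbed
on purpose to protect privacy. Hardt and Price~\cite{HP14} treated these
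situations together through the \emph{noisy power method} of
Figure~\ref{fig:npm}, in which an adaptive adversary perturbs every product.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.8\textwidth}
\textbf{Input:} Symmetric $A\in\R^{d\times d}$, and $X_0\in\R^{d\times p}$ with
orthonormal columns

\smallskip
For $\ell=1,\dots,L$:

\quad (a) Receive $AX_{\ell-1}+G_\ell$, where $G_\ell$ is the noise.

\quad (b) Factor it as $X_\ell R_\ell$, where $X_\ell$ has $p$ orthonormal columns.

\smallskip
\textbf{Output:} $X_L$
\end{minipage}}
\caption{The noisy power method.}
\label{fig:npm}
\end{figure}

Throughout, $\sigma_1\ge\dots\ge\sigma_d$ are the absolute values of the
eigenvalues of $A$, and $[\,U\ V\,]$ is a matching orthonormal eigenbasis, with
$U\in\R^{d\times k}$. Norms are Euclidean or spectral. We assume
$1\le k\le p<d$, since for $p=d$ every iterate spans $\R^d$.

The main theorem of Hardt and Price~\cite[Theorem~2.4]{HP14} says that the range
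of $X_L$ nearly contains $U$, provided that the noise is small compared with the
gap $\sigma_k-\sigma_{k+1}$ and does not erase the initial correlation with $U$.
The purpose of this paper is a simpler proof of that theorem, which appears below
with explicit constants as Theorem~\ref{thm:main}. Its most familiar consequence
concerns a random start~\cite[Corollary~1.1]{HP14}.

\begin{corollary}\label{cor:random}
Let $\sigma_k>\sigma_{k+1}$, $0<\eps\le1$ and $\tau\ge1$. Let $X_0$ span a
uniformly random $p$-dimensional subspace, and assume that for all $\ell$,
\[
5\norm{G_\ell}\le\eps(\sigma_k-\sigma_{k+1})
\quad\text{and}\quad
5\norm{U^\top G_\ell}\le(\sigma_k-\sigma_{k+1})
\frac{\sqrt p-\sqrt{k-1}}{\tau\sqrt d}.
\]
With probability at least $1-(50/\tau)^{p-k+1}$, we have
$\norm{(I-X_LX_L^\top)U}\le\eps$ for every
$L\ge\frac{5\sigma_k}{\sigma_k-\sigma_{k+1}}\log(d\tau/\eps)$.
\end{corollary}

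The failure probability in~\cite{HP14} is
$\tau^{-\Omega(p-k+1)}+e^{-\Omega(d)}$, where the proof takes $\tau$ above an
absolute constant. The bound here is at most $\tau^{-(p-k+1)/2}$ once
$\tau\ge50^2$.

The idea of our proof is to look at the orthogonal complement. To say that $X$ is
close to $U$ is to say that \emph{some} $k$-dimensional subspace of $\range(X)$
is close to $U$. A forward analysis has to select that subspace and then control
its image. An equivalent statement is that \emph{every} vector orthogonal to $X$
is nearly orthogonal to $U$, and here there is nothing to select. Moreover, if
$y$ is orthogonal to $X_\ell$, then $Ay$ is orthogonal to $X_{\ell-1}$ up to an
error of exactly $\norm{G_\ell^\top y}$. Read backward in time, the block method
therefore yields a noisy power method on a single vector. If that vector began
with a noticeable component in $U$, the component would grow until the vector
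could not be orthogonal to $X_0$.

\subsection{Application to gap-free low-rank approximation}

When $\sigma_k$ is close to $\sigma_{k+1}$, one may ask only that $X_L$ give a
good approximation of $A$. The backward sequence is useful here as well, since it
is defined whether or not any angle decreases.

\begin{corollary}\label{cor:gapfree}
Let $\eps>0$ and $\tau\ge100$. Let $X_0$ span a uniformly random $2k$-dimensional
subspace, and assume that $\norm{G_\ell}\le\eps$ and
$\norm{U^\top G_\ell}\le\eps\sqrt{k/d}$ for all $\ell$. There is an
$L=O\big((1+\sigma_{k+1}/\eps)\log(d\tau)\big)$ such that, with probability at
least $1-(50/\tau)^{k+1}$,
\[
\norm{(I-X_LX_L^\top)A}\le\sigma_{k+1}+12\tau\eps.
\]
\end{corollary}

For $\eps\le\sigma_{k+1}$ and $\tau=500$, this gives error $\sigma_{k+1}+O(\eps)$
after $O(\frac{\sigma_{k+1}}{\eps}\log d)$ steps, except with probability
$10^{-(k+1)}$. This is the bound proposed in~\cite[Conjecture~1.6]{HP14}, where
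the probability is left unquantified. Balcan, Du, Wang and Yu~\cite{BDWY16}
obtained it, in the same range of $\eps$, for noise smaller by a factor of order
$\eps/\sigma_{k+1}$. They asked whether that factor can be removed, and we know
of no earlier answer.

\subsection{Related Work}

\paragraph{Forward analyses.}
The closest work is~\cite{HP14}. The statement of the theorem, its two noise
conditions and the use of the tangent to measure progress all come from there.
That proof writes the tangent as a min-max of ratios over rank-$k$ projections
and perturbs the ratio at the optimal projection. It extracts a contraction
factor by two weighted-mean comparisons, and keeps the cosine of every iterate
bounded below so that the step can be repeated. Our proof needs none of these
steps. (Their one-step lemma has a better factor than ours when
$\sigma_{k+1}\ll\sigma_k$, which their theorem does not retain.)

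For $p=k$, Hardt~\cite{Har14} proves local convergence by perturbing the matrix
$V^\top X(U^\top X)^{-1}$. Balcan et al.~\cite{BDWY16} use a pseudoinverse
version of this matrix to exploit wider gaps. Agui\'e, Even and
Massouli\'e~\cite{AEM26} analyze a recurrence for it in the method with momentum.
Forward tangent bounds also appear in~\cite{MJ19,HN20}.

\paragraph{Numerical analysis and dynamics.}
Without noise, it is classical that the orthogonal complements of the iterates
undergo inverse iteration; see Watkins~\cite{Wat82}. Lemma~\ref{lem:back} is a
noisy form of this duality, with time reversed so that nothing is inverted. Our
main inequality is a cone condition of the kind used in hyperbolic
dynamics~\cite{KH95}. Section~\ref{sec:gapfree} adapts the classical fact that
$\norm{A^{j+1}y}/\norm{A^jy}$ is nondecreasing in $j$ for symmetric $A$.

\paragraph{Random matrices.}
For the random start, Hardt and Price invoke the smallest singular value theorem
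of Rudelson and Vershynin~\cite{RV09}; see also~\cite{CD05} for the Gaussian
case. We derive the required estimate from the projection of a single vector,
using the random test vector device of Sankar, Spielman and Teng~\cite{SST06}.

\subsection{Open Questions}

Momentum improves the dependence of the iteration count on the gap by a square
root, under comparable noise conditions~\cite{AEM26}. Does that result have an
equally short backward proof? Also, the error bound in Theorem~\ref{thm:gapfree}
grows slowly if the method runs for longer than necessary. We have not determined
the correct dependence on $L$.

\section{Convergence of the noisy power method}
\label{sec:convergence}

We write $y\perp X$ when $X^\top y=0$. Only the largest of the $k$ principal
angles between $U$ and $X$ plays a role.

\begin{definition}[Largest principal angle]
For $X\in\R^{d\times p}$ with orthonormal columns, the angle
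$\theta_k(U,X)\in[0,\pi/2]$ is given by
\[
\cos\theta_k(U,X)=\min\{\norm{X^\top a}: a\in\range(U),\ \norm a=1\}.
\]
Equivalently, by Pythagoras, $\sin\theta_k(U,X)=\norm{(I-XX^\top)U}$.
\end{definition}

\subsection{Convergence argument}

We first express the angle in terms of the complement of $X$.

\begin{claim}\label{claim:dual}
For $t\ge0$, we have $\tan\theta_k(U,X)\le t$ if and only if
$\norm{U^\top y}\le t\norm{V^\top y}$ for all $y\perp X$.
\end{claim}

\begin{proof}
By transposition, $\sin\theta_k(U,X)=\norm{U^\top(I-XX^\top)}$, which is the
maximum of $\norm{U^\top y}$ over unit vectors $y\perp X$. A unit vector with
$\norm{U^\top y}=\sin\phi$, $\phi\in[0,\pi/2]$, has $\norm{V^\top y}=\cos\phi$.
\end{proof}

Given $y_L\perp X_L$, define its \emph{backward sequence} by
\[
y_{\ell-1}=(I-X_{\ell-1}X_{\ell-1}^\top)Ay_\ell\qquad(\ell=L,\dots,1),
\]
so that $y_\ell\perp X_\ell$ for every $\ell$. Write
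\[
u_\ell=\norm{U^\top y_\ell},\qquad v_\ell=\norm{V^\top y_\ell},\qquad
g_\ell=\norm{Ay_\ell-y_{\ell-1}}.
\]

\begin{lemma}\label{lem:back}
For $1\le\ell\le L$,
\[
u_{\ell-1}\ge\sigma_ku_\ell-g_\ell,\qquad
v_{\ell-1}\le\sigma_{k+1}v_\ell+g_\ell,\qquad
g_\ell\le\norm{U^\top G_\ell}\,u_\ell+\norm{G_\ell}\,v_\ell.
\]
\end{lemma}

\begin{proof}
The first two bounds follow by the triangle inequality from
$\norm{U^\top Ay_\ell}\ge\sigma_ku_\ell$ and
$\norm{V^\top Ay_\ell}\le\sigma_{k+1}v_\ell$. For the third, $y_\ell$ is
orthogonal to $X_\ell R_\ell=AX_{\ell-1}+G_\ell$, so
\[
g_\ell=\norm{X_{\ell-1}^\top Ay_\ell}=\norm{G_\ell^\top y_\ell}
\le\norm{G_\ell^\top U}\,u_\ell+\norm{G_\ell^\top V}\,v_\ell.\qedhere
\]
\end{proof}

The theorem follows by taking a linear combination of these three inequalities.

\begin{theorem}[Hardt and Price]\label{thm:main}
Let $\sigma_k>\sigma_{k+1}$, $\gamma=1-\sigma_{k+1}/\sigma_k$,
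$\theta=\theta_k(U,X_0)<\pi/2$ and $0<\eps\le1$. Assume that for all $\ell$,
\[
5\norm{U^\top G_\ell}\le(\sigma_k-\sigma_{k+1})\cos\theta
\quad\text{and}\quad
5\norm{G_\ell}\le(\sigma_k-\sigma_{k+1})\eps.
\]
Then for every $L\ge0$,
\[
\tan\theta_k(U,X_L)\le\max\{\eps,\ (1-\gamma/5)^L\tan\theta\}.
\]
In particular, $\tan\theta_k(U,X_L)\le\eps$ for every
$L\ge\frac5\gamma\log\frac{\tan\theta}{\eps}$.
\end{theorem}

\begin{proof}
Put $\Delta=(\sigma_k-\sigma_{k+1})/5$, $c=\cos\theta$,
\[
\rho=\frac{\sigma_{k+1}+2\Delta}{\sigma_k-2\Delta}
=1-\frac{\Delta}{\sigma_k-2\Delta}\le1-\frac\gamma5
\qquad\text{and}\qquad
t_\ell=\max\{\eps,\rho^\ell\tan\theta\}.
\]
Take any $y_L\perp X_L$ and its backward sequence. For $1\le\ell\le L$, the
number $t=t_{\ell-1}$ lies in $[\eps,1/c]$. Since $c,\eps\le1$, this gives
$(1+t)c\le2$ and $(1+t)\eps\le2t$. Also $\rho t\le t_\ell$. Hence, by
Lemma~\ref{lem:back},
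\begin{align*}
u_{\ell-1}-t_{\ell-1}v_{\ell-1}
&\ge\sigma_ku_\ell-\sigma_{k+1}tv_\ell-(1+t)\Delta(cu_\ell+\eps v_\ell)\\
&\ge(\sigma_k-2\Delta)u_\ell-(\sigma_{k+1}+2\Delta)tv_\ell\\
&\ge(\sigma_k-2\Delta)(u_\ell-t_\ell v_\ell).
\end{align*}
As $y_0\perp X_0$, Claim~\ref{claim:dual} gives $u_0-t_0v_0\le0$, and therefore
$u_L-t_Lv_L\le0$. This holds for every $y_L\perp X_L$, so
$\tan\theta_k(U,X_L)\le t_L$ by the same claim.
\end{proof}

The proof does not require $A$ to be positive semidefinite or
$AX_{\ell-1}+G_\ell$ to have full rank. It applies to each realized sequence of
perturbations, so these may be chosen adaptively.

\subsection{Random initialization}

To deduce Corollary~\ref{cor:random} we need a bound on the initial angle. We use
two elementary facts about a single vector, recorded in Appendix~\ref{app:conc}.
Let $P_S$ denote the orthogonal projection onto a subspace $S$.

\begin{lemma}\label{lem:init}
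Let $X$ be an orthonormal basis of a uniformly random $p$-dimensional subspace,
and let $m=p-k+1$. For every $\tau>0$,
\[
\Pr\Big\{\cos\theta_k(U,X)\le\frac{m}{\tau\sqrt{pd}}\Big\}\le(50/\tau)^m.
\]
\end{lemma}

\begin{proof}
Call this event $E$. Draw a uniform unit vector $w\in\range(U)$ independently of
$X$, and put
\[
W=\operatorname{span}(w)\oplus\range(V),\qquad S=W\cap\range(X).
\]
Let $F$ be the event $\norm{P_Sw}^2\le2m/(\tau^2d)$. We estimate its probability
in two ways.

First fix $w$. The space $W$ has dimension $d-k+1\le d$. Almost surely $S$ has
dimension $m$, and by rotation invariance it is uniformly distributed in $W$.
Lemma~\ref{lem:small} gives $\Pr(F)\le(2e/\tau^2)^{m/2}$.

Now fix an $X$ for which $E$ holds, and a unit vector $a\in\range(U)$ with
$\norm{X^\top a}=\cos\theta_k(U,X)$. We have $P_Wa=\langle a,w\rangle w$, and $S$
lies in both $W$ and $\range(X)$. Thus
\[
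|\langle a,w\rangle|\,\norm{P_Sw}=\norm{P_Sa}\le\norm{X^\top a}
\le\frac{m}{\tau\sqrt{pd}}.
\]
So $F$ holds whenever $\langle a,w\rangle^2\ge m/(2p)$, and Lemma~\ref{lem:cap}
gives $\Pr(F)\ge e^{-3m}\Pr(E)$. The lemma follows because $e^3\sqrt{2e}<50$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
By Lemma~\ref{lem:init}, with the stated probability,
\[
\cos\theta_k(U,X_0)>\frac{p-k+1}{\tau\sqrt{pd}}
\ge\max\Big\{\frac{\sqrt p-\sqrt{k-1}}{\tau\sqrt d},\ \frac1{\tau d}\Big\}.
\]
Then Theorem~\ref{thm:main} applies with $\tan\theta\le\tau d$, and
$\norm{(I-X_LX_L^\top)U}\le\tan\theta_k(U,X_L)\le\eps$ for the stated values of
$L$.
\end{proof}

\section{Gap-free low-rank approximation}
\label{sec:gapfree}

We now allow $\sigma_k=\sigma_{k+1}$. If $X_L$ approximates $A$ poorly, then $A$
stretches some $y_L\perp X_L$ by noticeably more than $\sigma_{k+1}$. Each
backward step is an orthogonal projection, so the noise reduces this stretch only
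to second order. The backward sequence therefore outgrows its component in $V$,
and eventually cannot be orthogonal to $X_0$.

\begin{theorem}\label{thm:gapfree}
Let $\eta>0$ and $0<c\le\cos\theta_k(U,X_0)$. Assume that $\norm{G_\ell}\le\eta$
and $\norm{U^\top G_\ell}\le c\eta$ for all $\ell$. Then for every integer
$L>(3+\sigma_{k+1}/\eta)\log(1/c)$,
\[
\norm{(I-X_LX_L^\top)A}^2\le(\sigma_{k+1}+5\eta)^2+4c^2\eta^2L.
\]
For the least such $L$, we have $\norm{(I-X_LX_L^\top)A}\le\sigma_{k+1}+6\eta$.
\end{theorem}

\begin{proof}
Put $\beta=\sigma_{k+1}+3\eta$ and $\rho=1-\eta/\beta$, so that
$\rho^L\le e^{-L\eta/\beta}<c$. For $0\le\ell\le L$ let
\[
s_\ell=\max\{c,\rho^{L-\ell}\}\qquad\text{and}\qquad
b_\ell=\Big(\beta^2+4\eta^2\sum_{j=1}^{\ell}s_j^2\Big)^{1/2}.
\]
Since $\sum_{j=1}^Ls_j^2\le\frac1{1-\rho}+c^2L=\beta/\eta+c^2L$, we have
$b_L^2\le(\beta+2\eta)^2+4c^2\eta^2L$. For the first assertion it thus suffices
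to show that $\norm{A(I-X_LX_L^\top)}\le b_L$.

Suppose instead that some $y_L\perp X_L$ has $\norm{Ay_L}>b_L\norm{y_L}$. We show
by downward induction that its backward sequence satisfies
\begin{equation}\label{eq:inv}
y_\ell\ne0,\qquad \norm{Ay_\ell}\ge b_\ell\norm{y_\ell},\qquad
v_\ell\le s_\ell\norm{y_\ell}.
\end{equation}
This holds for $\ell=L$, as $s_L=1$. Assume it for some $\ell\ge1$.
Lemma~\ref{lem:back} gives
$g_\ell\le\eta(cu_\ell+v_\ell)\le2\eta s_\ell\norm{y_\ell}$. Because $y_{\ell-1}$
is an orthogonal projection of $Ay_\ell$,
\[
\norm{y_{\ell-1}}^2=\norm{Ay_\ell}^2-g_\ell^2\ge b_{\ell-1}^2\norm{y_\ell}^2>0.
\]
By Cauchy--Schwarz and the symmetry of $A$,
\[
\norm{Ay_{\ell-1}}\,\norm{y_\ell}\ge\langle y_{\ell-1},Ay_\ell\rangle
=\norm{y_{\ell-1}}^2\ge b_{\ell-1}\norm{y_{\ell-1}}\,\norm{y_\ell}.
\]
Finally, by Lemma~\ref{lem:back} and $b_{\ell-1}\ge\beta$,
\begin{equation}\label{eq:v}
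v_{\ell-1}\le(\sigma_{k+1}+2\eta)s_\ell\norm{y_\ell}
=\rho s_\ell\,\beta\norm{y_\ell}\le\rho s_\ell\norm{y_{\ell-1}}.
\end{equation}
As $\rho s_\ell\le s_{\ell-1}$, these three displays prove \eqref{eq:inv} for
$\ell-1$.

Now $\rho s_1=\max\{\rho c,\rho^L\}<c$, so \eqref{eq:v} with $\ell=1$ gives
$v_0<c\norm{y_0}$. But $y_0\perp X_0$, so Claim~\ref{claim:dual} gives
$v_0\ge\cos\theta_k(U,X_0)\norm{y_0}\ge c\norm{y_0}$. This contradiction proves
the first assertion.

The least admissible $L$ is at most $(\beta/\eta)\log(1/c)+1$, and
$c^2\log(1/c)\le1/4$. For this $L$,
\[
4c^2\eta^2L\le\eta\beta+4\eta^2=\eta\sigma_{k+1}+7\eta^2
\le(\sigma_{k+1}+6\eta)^2-(\sigma_{k+1}+5\eta)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gapfree}]
Let $c=\sqrt{k/d}/(2\tau)$ and $\eta=2\tau\eps$, so that $\norm{G_\ell}\le\eta$
and $\norm{U^\top G_\ell}\le c\eta$. By Lemma~\ref{lem:init} with $p=2k$, we have
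$\cos\theta_k(U,X_0)>(k+1)/(\tau\sqrt{2kd})\ge c$ with the stated probability.
Apply Theorem~\ref{thm:gapfree} with the least admissible $L$.
\end{proof}

\begin{thebibliography}{BDWY16}

\bibitem[AEM26]{AEM26}
P.~Agui\'e, M.~Even and L.~Massouli\'e.
Improved analysis of the accelerated noisy power method with applications to
decentralized PCA. arXiv:2602.03682, 2026.

\bibitem[BDWY16]{BDWY16}
M.-F.~Balcan, S.~S.~Du, Y.~Wang and A.~W.~Yu.
An improved gap-dependency analysis of the noisy power method.
In \emph{COLT}, 2016. arXiv:1602.07046.

\bibitem[CD05]{CD05}
Z.~Chen and J.~J.~Dongarra.
Condition numbers of Gaussian random matrices.
\emph{SIAM J. Matrix Anal. Appl.}, 27:603--620, 2005.

\bibitem[DG03]{DG03}
S.~Dasgupta and A.~Gupta.
An elementary proof of a theorem of Johnson and Lindenstrauss.
\emph{Random Structures \& Algorithms}, 22:60--65, 2003.

\bibitem[Har14]{Har14}
M.~Hardt.
Understanding alternating minimization for matrix completion.
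In \emph{FOCS}, 2014. arXiv:1312.0925.

\bibitem[HN20]{HN20}
A.~Horning and Y.~Nakatsukasa.
Twice is enough for dangerous eigenvalues. arXiv:2010.09710, 2020.

\bibitem[HP14]{HP14}
M.~Hardt and E.~Price.
The noisy power method: A meta algorithm with applications.
In \emph{NIPS}, pages 2861--2869, 2014.
Statement numbers refer to arXiv:1311.2495.

\bibitem[KH95]{KH95}
A.~Katok and B.~Hasselblatt.
\emph{Introduction to the Modern Theory of Dynamical Systems}.
Cambridge University Press, 1995.

\bibitem[MJ19]{MJ19}
V.~V.~Mai and M.~Johansson.
Noisy accelerated power method for eigenproblems with applications.
arXiv:1903.08742, 2019.

\bibitem[RV09]{RV09}
M.~Rudelson and R.~Vershynin.
Smallest singular value of a random rectangular matrix.
\emph{Comm. Pure Appl. Math.}, 62:1707--1739, 2009.

\bibitem[SST06]{SST06}
A.~Sankar, D.~A.~Spielman and S.-H.~Teng.
Smoothed analysis of the condition numbers and growth factors of matrices.
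\emph{SIAM J. Matrix Anal. Appl.}, 28:446--476, 2006.

\bibitem[Wat82]{Wat82}
D.~S.~Watkins.
Understanding the QR algorithm.
\emph{SIAM Review}, 24:427--440, 1982.

\end{thebibliography}

\appendix

\section{Deferred Probability Estimates}
\label{app:conc}

These two facts are used only for the random start, in Lemma~\ref{lem:init}. The
first is the lower tail bound in the Johnson--Lindenstrauss lemma.

\begin{lemma}[{\cite[Lemma~2.2(a)]{DG03}}]\label{lem:small}
Let $w\in\R^n$ be a unit vector and $S$ a uniformly random subspace of dimension
$m$, where $1\le m<n$. For $0<b<1$,
\[
\Pr\{\norm{P_Sw}^2\le bm/n\}\le\exp\big(\tfrac m2(1-b+\log b)\big).
\]
In particular, this probability is at most $(eb)^{m/2}$ for every $b>0$.
\end{lemma}

\begin{lemma}\label{lem:cap}
Let $a\in\R^k$ be a unit vector and $w\in\R^k$ a uniformly random unit vector.
If $p\ge k$ and $m=p-k+1$, then
$\Pr\{\langle a,w\rangle^2\ge m/(2p)\}\ge e^{-3m}$.
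\end{lemma}

\begin{proof}
We may take $a$ to be the first coordinate vector and $w=z/\norm z$ with $z$
standard Gaussian. By Markov's inequality, $z_2^2+\dots+z_k^2\le2(k-1)$ with
probability at least $1/2$. Independently, $\sqrt m\le|z_1|\le2\sqrt m$ with
probability at least $2e^{-2m}/\sqrt{2\pi}\ge2e^{-3m}$. When both events occur,
$w_1^2\ge m/(m+2(k-1))\ge m/(2p)$.
\end{proof}

\end{document}
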